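# Stable Normalized Networks with I.I.D. Layers Are ResNets with $1/\sqrt L$ Scaling

Claude

*Autonomous unpublished manuscript*

#### Abstract

A residual network (ResNet) of depth $L$ is stable at initialization when its branches are scaled by $\tau=O(1/\sqrt L)$. Existing converse results show that particular architectures become unstable for larger $\tau$. We prove that stability forces both the residual structure and the scaling, for every network whose layers are i.i.d. random maps of normalized features. Suppose that, with constant probability, all sub-networks have bounded Lipschitz constant and no two antipodal inputs get the same output. Then there is one system of coordinates, of dimension bounded independently of $L$, in which each layer is an orthogonal skip connection plus a branch of root-mean-square size $O(1/\sqrt L)$. The coordinates are bi-Lipschitz up to a prescribed additive error, the constants depend on the width, and the rate is optimal. For isotropic Lipschitz layers we obtain an equivalence, in the original coordinates and with width-independent constants: the network avoids both Jacobian explosion and collapse, in expectation, exactly when its branch scale is $O(1/\sqrt L)$. Finally, the residual form is already forced if some smooth stable network lies within bounded total distance of the initialization. This yields a lower bound on the time gradient descent needs to reach such a network.

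## 1 Introduction

ResNet (He et al., 2016) made it routine to train networks with hundreds of layers, and much work has asked which feature of the architecture is responsible. Building on Allen-Zhu et al. (2018), Zhang et al. (2019) studied the block

$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\tag{1}$$

with ReLU activation $\phi$ and Gaussian weights $W_l$. Their convergence analysis covers $\tau\le1/\sqrt L$ up to a logarithmic factor. It rests on two stability properties: sub-networks have bounded Jacobians, and distinct inputs stay separated. They also showed that the output of (1) explodes in expectation when $\tau\ge L^{-1/2+c}$.

That converse concerns a single model, and its explosion disappears once the features are normalized. Moreover, several constructions train very deep networks with no skip connections (Balduzzi et al., 2017; Xiao et al., 2018; Martens et al., 2021). So the known results leave open whether the residual structure is one solution among many. We ask:

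"Must a random network that is stable at arbitrary depth be a ResNet with $\tau=O(1/\sqrt L)$?"

We show that the answer is yes for i.i.d. layers acting on normalized features, after a change of coordinates. A layer may contain any activation and any weight distribution, and its law may depend on $L$. Our contributions are the following.

- **Any layer law.** If sub-networks are Lipschitz and antipodal inputs are never merged, then each layer is an orthogonal map plus a branch of root-mean-square size $O(1/\sqrt L)$, in fixed finite-dimensional coordinates (Theorem 1). The constants depend on the width. The rate in $L$ is optimal.
- **Isotropic layer laws.** For isotropic Lipschitz layers, stability in expectation is equivalent to a branch scale of $O(1/\sqrt L)$ (Theorem 2). No change of coordinates is needed, and the constants do not depend on the width.
- **Training.** If any procedure reaches a smooth stable network by moving the layers a total distance $R$, then the initialization already had branch scale $O(\sqrt{(1+R)/L})$ (Theorem 3).

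The main technical step is to produce a skip connection from a network that has none in its description. A martingale argument shows that a layer almost preserves the network's own output kernel. An entropy argument along a backward chain shows that it almost preserves a measure. The leading eigenfunctions of this kernel, with respect to this measure, are the required coordinates.

### 1.1 Related works

The scaling $1/\sqrt L$ has been analyzed for given residual architectures by Zhang et al. (2019), Hayou et al. (2020) and Marion et al. (2022). Benning et al. (2026) study weights that are correlated across layers, and Everett (2026) gives empirical evidence that the same scaling governs the rank of the Jacobian. These works assume the residual form. Bartlett et al. (2018) factor a smooth bi-Lipschitz function into new near-identity layers, whereas our question is about the layers one is given.

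The closest precedents for Theorem 2 concern coordinatewise activations as the width tends to infinity. Poole et al. (2016) identified the alternative between collapse and chaos. Pennington et al. (2017) showed how the variance of the Jacobian spectrum accumulates with depth. Martens et al. (2021) and Li et al. (2022) avoid degeneracy by making the activation nearly linear, and Li and Nica (2023) relate such networks to ResNets. Our proof uses finite-width versions of these mechanisms for arbitrary layer maps. It also uses the multiplicativity of moments for isotropic matrices, as in Cohen and Newman (1984).

Theorem 1 belongs to the circle of ideas in which vanishing Lyapunov exponents force an invariant structure (Furstenberg, 1963; Baxendale, 1989; Avila and Viana, 2010). Those results concern a fixed law and infinite time. Entropy methods have also been developed for non-stationary matrix products (Gorodetski and Kleptsyn, 2022; Bednarski et al., 2025), and Lemma 3 uses the same additivity of entropy. Lemma 4 is a quantitative form of the argument of Peter and Weyl (1927), with a spectral-gap estimate in the style of Davis and Kahan (1970). Lemma 1 adapts the compactness argument of Freudenthal and Hurewicz (1936). We know of no earlier result that derives the residual form and its rate for a general law of nonlinear layers.

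### 1.2 Paper Organization

Section 2 defines the model, and Section 3 states the results. Section 4 proves Theorem 1 from four lemmas. Section 5 works through examples, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

Let $\mathbb S$ be the unit sphere in $\mathbb R^m$, with $m\ge3$. Put $d=m-1$, and let $\sigma$ be the uniform probability measure on $\mathbb S$. The model is as follows.

- The input is $h_0=x\in\mathbb S$.
- The features are $h_l=f_l(h_{l-1})$, where $f_1,\dots,f_L$ are i.i.d. copies of a random continuous map $f:\mathbb S\to\mathbb S$.
- The sub-networks are $F_{a,b}=f_b\circ\cdots\circ f_{a+1}$, with $F_{a,a}$ the identity and $F_b=F_{0,b}$.

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. We set $\|g\|_{\rm Lip}=\sup\|g\|+\mathrm{Lip}(g)$. The image of a measure $\mu$ under $g$ is $g_*\mu$. Throughout, $K,H\ge1$.

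**Definition 1.** A network is *$K$-stable* if

- (S1) every sub-network is $K$-Lipschitz, and
- (S2) $F_L(x)\ne F_L(-x)$ for every $x\in\mathbb S$.

It is *$H$-smooth* if every sub-network extends to an $H$-Lipschitz map on the unit ball with $H$-Lipschitz Jacobian.

Condition (S1) is the analogue of Lemma 1 of Zhang et al. (2019), imposed at all inputs. Condition (S2) is a qualitative analogue of their separation lemma, imposed only on antipodal pairs. It does not require injectivity.

**Definition 2.** The layer law has *residual form with scale $\tau$* in the coordinates $\Psi:\mathbb S\to\mathbb R^N$ if there is an orthogonal matrix $U_f$, depending only on $f$, such that

$$\Psi(f(x))=U_f\big(\Psi(x)+\tau g_f(x)\big),\qquad \mathbb E\|g_f\|_\sigma^2\le1.\tag{2}$$

The map $\Psi$ is deterministic and is the same for all layers. With $O_l=U_{f_l}\cdots U_{f_1}$ and $z_l=O_l^T\Psi(h_l)$, equation (2) becomes

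$$z_l=z_{l-1}+\tau\,O_{l-1}^Tg_{f_l}(h_{l-1}),$$

a recursion with identity skip connections.

The law is *isotropic* if the distribution of the function $(x,y)\mapsto\langle f(Ox),f(Oy)\rangle$ is the same for all orthogonal $O$. This holds when the layer begins with an i.i.d. Gaussian or Haar orthogonal matrix. It also holds when the law is invariant under $f\mapsto O^T\circ f\circ O$.

An isotropic Lipschitz layer is almost surely differentiable at each fixed point, by Rademacher's theorem. We view $Df(x)$ as a map on the tangent space $x^\perp$, and define the *branch scale* $\tau_*$ by

$$\tau_*^2=\mathbb E\min_{U\in O(m)}\int\Big(\|f(x)-Ux\|^2+\frac{\|Df(x)-U|_{x^\perp}\|_F^2}d+\frac{\|Df(x)^TDf(x)-I\|_F^2}d\Big)d\sigma(x).\tag{3}$$

Such a law has residual form with scale $\tau_*$ in the original coordinates.

**Definition 3.** A network with isotropic Lipschitz layers is *$K$-stable in mean* if, for some $x,y\in\mathbb S$ and $J=DF_L(x)$,

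$$\frac1d\,\mathbb E\,\mathrm{tr}\big[(J^TJ)^2\big]\le K^4,\qquad \mathbb E\|F_L(x)-F_L(y)\|^2\ge K^{-2}.$$

This definition involves only the whole network. Its first condition follows from $\mathbb E\|J\|^4\le K^4$.

## 3 Characterization of Stable Deep Networks

Our first result makes no assumption on the layer law.

**Theorem 1.** *For all $m$, $K$ and $\varepsilon>0$ there is $C=C(m,K,\varepsilon)$ with the following property. Suppose the network is $K$-stable with probability at least $p>0$. Then there are $N\le C$ and $\Psi:\mathbb S\to\mathbb R^N$ with*

$$\frac{\|x-y\|}{4K}-\varepsilon\le\|\Psi(x)-\Psi(y)\|\le4K\|x-y\|\qquad(x,y\in\mathbb S),\tag{4}$$

*in which the layer law has residual form with scale $C\sqrt{\log(e/p)/L}$.*

*Proof.* See Section 4 and Appendix B. □

The constant from our proof is exponential in $m$. The proof uses (S2) only to know that every layer is onto. With that hypothesis in place of (S2), it applies unchanged on any compact submanifold of $\mathbb S$, with $C$ depending on the submanifold. This includes products of spheres, which describe a sequence of normalized tokens or a batch-normalized mini-batch.

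We next apply the theorem to the normalized analogue of (1),

$$f(x)=\psi(x+\tau Wx),\qquad W_{ij}\ \text{i.i.d.}\ \mathcal N(0,1/m).\tag{5}$$

Here $\psi:\mathbb R^m\to\mathbb S$ is any Borel map for which $f$ is almost surely continuous. It may depend on $L$ and $\tau$.

**Corollary 1.** *If the network with layers (5) is $K$-stable with probability at least $1/2$, then $\min\{\tau,1\}\le C(m,K)/\sqrt L$. Moreover, for $K\ge9$, $p\le1/2$ and $\varepsilon\le1/(8K)$, the rate $L^{-1/2}$ in Theorem 1 cannot be improved.*

*Proof.* See Appendix E. □

Thus no choice of activation and normalization enlarges the stable range of $\tau$ in (5). For isotropic laws we obtain both directions, uniformly in the width.

**Theorem 2.** *Let the layers be isotropic and almost surely Lipschitz.*

1. *If the network is $K$-stable in mean, then $\tau_*\le CK^6/\sqrt L$, where $C$ is an absolute constant.*
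2. *If $\tau_*^2\le1/2$, then the network is $K$-stable in mean with $K=\exp(\tau_*^2L)$.*

*Proof.* See Appendix C. □

In particular, if $\tau_*\ge L^{-1/2+c}$, then the Jacobian explodes or all pairs of inputs collapse, at a rate polynomial in $L$ and at every width. For networks without skip connections this has the following consequence.

**Corollary 2.** *Let $f(x)=\psi(Wx)$, where $\psi:\mathbb R^m\setminus\{0\}\to\mathbb S$ is locally Lipschitz, and let the network be $K$-stable in mean.*

1. *If $W$ is Haar orthogonal, then $\|\psi-U\|_\sigma\le CK^6/\sqrt L$ for some orthogonal $U$.*
2. *If $W$ has i.i.d. centered Gaussian entries, then $L\le CK^{12}$.*

*In both cases $C$ is an absolute constant.*

*Proof.* See Section 5. □

One might hope to start from an unstable network and let training repair it. The next theorem limits this possibility. The trained layers $\tilde f_l$ may depend on the entire initialization in any way.

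**Theorem 3.** *Suppose that, with probability at least $1/2$, there is a $K$-stable and $H$-smooth network $(\tilde f_l)$ with $\sum_l\|\tilde f_l-f_l\|_{\rm Lip}\le R$.*

1. *The law of the initial layers has residual form with scale $C\sqrt{(1+R)/L}$, in $16K$-bi-Lipschitz coordinates of dimension $N\le C$. Here $C=C(m,K,H)$.*
2. *Suppose also that the initial law is isotropic, and that each sub-network of $(\tilde f_l)$ keeps antipodal points at distance at least $1/K$. Then the original coordinates work, with scale $CK^{12}\sqrt{(1+HR)/L}$ and an absolute constant $C$.*

*Proof.* See Appendix D. □

The case $R=0$ removes the additive error in (4) for smooth networks.

**Corollary 3.** *Let each layer be determined by its own parameter vector, with i.i.d. initial values. Run $T$ steps of gradient descent with step size $\eta$ on a nonnegative loss $\mathcal L$. Suppose that, with probability at least $1/2$, all of the following hold:*

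- *the initial loss is at most $\mathcal L_0$, and each step lowers the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$;*
- *each layer moves in $\|\cdot\|_{\rm Lip}$ by at most $\ell$ times the displacement of its parameters;*
- *the final network is $K$-stable and $H$-smooth.*

*Then Theorem 3 applies with $R=\ell\sqrt{2\eta LT\mathcal L_0}$. In particular, take layers (5) with $\tau=L^{-1/2+c}$, $0<c<1/2$, and $\eta\le1/(\ell^2L)$. Then $T\mathcal L_0=\Omega(L^{4c})$ as $L\to\infty$ with $m,K,H$ fixed.*

*Proof.* See Appendix E. □

This bounds the time needed to reach a stable network. It does not bound the time needed to fit finitely many labels with an unstable one.

## 4 Proof Roadmap and Key Steps

### 4.1 Proof Roadmap and Main Challenges

There are two difficulties in proving Theorem 1. First, condition (S2) is purely qualitative, while (4) needs a quantitative lower bound. We show that surjectivity and compactness limit how often a stable network can contract a pair of points.

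Second, the coordinates must have bounded dimension, while the error must vanish like $L^{-1/2}$. Simply truncating an infinite-dimensional feature map leaves an error that does not decrease with $L$. We truncate at a spectral gap, so that the layers almost preserve the retained subspace.

### 4.2 Key Steps to Solve Main Challenges

A *block* is a set of consecutive layers. Call it *$(K,r)$-good* if its layers are onto and each of its sub-networks $F$ is $K$-Lipschitz and satisfies

$$\|F(x)-F(y)\|\ge\|x-y\|/K\quad\text{whenever }\|x-y\|\ge r.$$

**Most blocks are good.** The first lemma is deterministic.

**Lemma 1.** *There is $B=B(m,K,r)\ge1$ such that, in any family of disjoint blocks of a $K$-stable network, at most $B$ blocks fail to be $(2K,r)$-good.*

The proof is in Appendix B.1. The next three lemmas work inside one block, under the following assumption. Their constants $C$ depend only on $m$, $K$ and $r$.

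**Assumption 1.** Each layer is almost surely onto and $K$-Lipschitz. The first $n$ layers form a $(K,r)$-good block with probability at least $1-q$, where $q\le\frac12K^{-4d}$.

**A layer almost preserves a kernel.** Define

$$\kappa_k(x,y)=\mathbb E\langle F_k(x),F_k(y)\rangle,\qquad \kappa=\frac1n\sum_{k=0}^{n-1}\kappa_k,\qquad \kappa^f(x,y)=\kappa(f(x),f(y)),$$

and define $\kappa_k^f$ in the same way.

**Lemma 2.** *Under Assumption 1, $\mathbb E\|\kappa^f-\kappa\|_{\sigma\otimes\sigma}^2\le C/n$.*

*Proof.* We have $\kappa_k=\mathbb E\kappa_{k-1}^f$. Hence $Z_j=\kappa_{n-j}(F_j(x),F_j(y))$ is a martingale bounded by one. Put $V_k=\mathbb E(\kappa_{k-1}^f-\kappa_k)^2$, a function on $\mathbb S\times\mathbb S$. Orthogonality of the increments gives

$$\sum_{j=1}^n\mathbb E\,V_{n-j+1}\big(F_{j-1}(x),F_{j-1}(y)\big)\le1.$$

With probability at least $1/2$, the map $F_{j-1}$ is onto and $K$-Lipschitz. Then $(F_{j-1})_*\sigma\ge K^{-d}\sigma$ by Lemma 6. Integrating over $x$ and $y$ gives $\sum_{k=1}^n\iint V_k\,d\sigma\,d\sigma\le2K^{2d}$. Finally,

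$$\kappa^f-\kappa=\frac1n\sum_{k=1}^n(\kappa_{k-1}^f-\kappa_k)+\frac{\kappa_n-\kappa_0}n.$$

By convexity, its expected squared norm is at most $4K^{2d}/n+8/n^2$. □

**A layer almost preserves a measure.**

**Lemma 3.** *Under Assumption 1 there are probability measures $\nu=w\sigma$ and $\nu_f=w_f\sigma$, the first deterministic and the second depending only on $f$, such that*

$$f_*\nu_f=\nu,\qquad w\le2K^d,\qquad \mathbb E\|w_f-w\|_\sigma^2\le C/n.$$

*Every ball of radius $r$ in $\mathbb S$ has $\nu$-measure at least $c_0=c_0(m,K,r)>0$.*

**The kernel and the measure give the coordinates.** Let $\mathcal H$ be the Hilbert space of square-integrable random vectors in $\mathbb R^{mn}$, and put

$$\Phi(x)=n^{-1/2}\big(F_0(x),\dots,F_{n-1}(x)\big)\in\mathcal H.$$

Then $\|\Phi(x)\|=1$ and $\langle\Phi(x),\Phi(y)\rangle=\kappa(x,y)$.

**Lemma 4.** *Under Assumption 1 there is an orthogonal projection $\Pi$ on $\mathcal H$, of rank $N\le C$, such that $\Psi=\Pi\Phi$ satisfies*

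$$\frac{\|x-y\|}{2K}-6Kr\le\|\Psi(x)-\Psi(y)\|\le2K\|x-y\|.$$

*In these coordinates the layer law has residual form with scale $C/\sqrt n$.*

Lemmas 3 and 4 are proved in Appendices B.2 and B.3.

### 4.3 Proof of Theorem 1

Put $r=\varepsilon/(12K)$ and $q=\frac12(2K)^{-4d}$, and take $B$ from Lemma 1. Set

$$b=\big\lceil2(B+\log(1/p))/q\big\rceil,\qquad n=\lfloor L/b\rfloor.$$

Then $b\le C\log(e/p)$. If $n=0$, the choices $\Psi(x)=x$, $U_f=I$ and scale $2$ suffice.

Otherwise $n\ge L/(2b)$. Consider $b$ disjoint blocks of length $n$, which are independent and identically distributed. By Lemma 1, with probability at least $p$, at most $B$ of them fail to be $(2K,r)$-good. By Lemma 7, each one fails with probability at most $q$.

Now condition the layer law on the layer being onto and $2K$-Lipschitz. By Lemma 8, the conditioned law satisfies Assumption 1 with $2K$ in place of $K$. Lemma 4 gives coordinates satisfying (4) and a residual form with scale $C/\sqrt n$. By Lemma 8 again, removing the conditioning adds at most $4/n$ to the squared scale. □

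## 5 Examples

**The coordinates and condition (S2) are needed.** Fix a bi-Lipschitz homeomorphism $\varphi$ of $\mathbb S$, and let $f=\varphi^{-1}\circ O\circ\varphi$ with $O$ Haar orthogonal. This network is stable at every depth, although its layers are in general nonlinear and do not depend on $L$. Its residual form appears in the coordinates $\Psi=\varphi$.

Constant layers satisfy (S1) but not (S2). For them, the scale in (2) is at least the standard deviation of $\Psi$ under $\sigma$.

**Normalized ResNets.** Let $f(x)=(x+\tau g(x))/\|x+\tau g(x)\|$, with $\|g\|_{\rm Lip}\le1$ and $\tau\le1/2$. Suppose the law of $g$ is invariant under orthogonal conjugation. Then $\|f-\mathrm{id}\|_{\rm Lip}=O(\tau)$, so $\tau_*=O(\tau)$. Theorem 2 gives stability in mean for $\tau\le c/\sqrt L$, with an absolute constant $c$. The branch need not be centered.

**Plain networks (proof of Corollary 2).** In both cases the law is isotropic, and the layers are Lipschitz because $W$ is almost surely invertible. For orthogonal $W$, we have $\min_U\|f-U\|_\sigma=\min_U\|\psi-U\|_\sigma$, so the first claim follows from Theorem 2.

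For Gaussian $W$, condition on $Wx$. Then $Df(x)=AZ$, where $A$ is fixed and $Z$ is a standard Gaussian $m\times d$ matrix. Put $Q=A^TA$ and $t=\mathrm{tr}\,Q$. The diagonal entries of $Z^TQZ$ have mean $t$. Its off-diagonal entries have second moment $\mathrm{tr}(Q^2)\ge t^2/m$. Therefore

$$\frac1d\,\mathbb E\|Z^TQZ-I\|_F^2\ge(t-1)^2+\frac{m-2}m\,t^2\ge(t-1)^2+\frac{t^2}3\ge\frac14.$$

So $\tau_*\ge1/2$ for every $\psi$, and Theorem 2 gives $L\le CK^{12}$. □

## 6 Conclusion

For i.i.d. layers on normalized features, stability at large depth forces an orthogonal skip connection and a branch of size $O(1/\sqrt L)$, in suitable coordinates. For isotropic Lipschitz layers, the branch scale characterizes stability in mean at every width. Reaching a smooth stable network by a bounded amount of training forces the same structure.

Three questions remain open. We do not know whether the constant in Theorem 1 can be made polynomial in the width, or whether smoothness can be dropped from Theorem 3. We also do not treat unnormalized features. In particular, the model (1) is residual by construction but lies outside our hypotheses.

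## References

- Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. arXiv:1811.03962, 2018.
- A. Avila and M. Viana. Extremal Lyapunov exponents: an invariance principle and applications. *Inventiones Mathematicae*, 181, 2010.
- D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? In *ICML*, 2017.
- P. L. Bartlett, S. N. Evans, and P. M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.
- P. H. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probability Theory and Related Fields*, 81, 1989.
- S. Bednarski, J. DeWitt, and A. Quas. Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058, 2025.
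- F. Benning, I. Nourdin, and G. Peccati. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.
- K. Borsuk. Drei Sätze über die n-dimensionale euklidische Sphäre. *Fundamenta Mathematicae*, 20, 1933.
- J. E. Cohen and C. M. Newman. The stability of large random matrices and their products. *Annals of Probability*, 12, 1984.
- F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.
- K. Everett. Transforming rank: How architecture navigates the spectral pathologies of depth. arXiv:2607.14018, 2026.
- H. Freudenthal and W. Hurewicz. Dehnungen, Verkürzungen, Isometrien. *Fundamenta Mathematicae*, 26, 1936.
- H. Furstenberg. Noncommuting random products. *Transactions of the AMS*, 108, 1963.
- A. Gorodetski and V. Kleptsyn. Non-stationary version of Furstenberg theorem on random matrix products. arXiv:2210.03805, 2022.
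- S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau. Stable ResNet. arXiv:2010.12859, 2020.
- K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. In *CVPR*, 2016.
- M. B. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. arXiv:2310.12079, 2023.
- M. B. Li, M. Nica, and D. M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. arXiv:2206.02768, 2022.
- P. Marion, A. Fermanian, G. Biau, and J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.
- J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.
- J. Pennington, S. Schoenholz, and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. In *NeurIPS*, 2017.
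- F. Peter and H. Weyl. Die Vollständigkeit der primitiven Darstellungen einer geschlossenen kontinuierlichen Gruppe. *Mathematische Annalen*, 97, 1927.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*, 2016.
- L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, and J. Pennington. Dynamical isometry and a mean field theory of CNNs. In *ICML*, 2018.
- H. Zhang, D. Yu, M. Yi, W. Chen, and T.-Y. Liu. Convergence theory of learning over-parameterized ResNet: A full characterization. arXiv:1903.07120, 2019. Later version: Stabilize deep ResNet with a sharp scaling factor $\tau$.

## A Useful Lemmas

**Lemma 5.** *Under (S2), every layer has odd degree. Every continuous self-map of $\mathbb S$ at uniform distance less than $2$ from a layer is onto.*

*Proof.* The vector $F_L(x)-tF_L(-x)$ is nonzero for $t\in[0,1]$. Normalizing it gives a homotopy from $F_L$ to an odd map, and odd maps have odd degree (Borsuk, 1933). Degrees multiply under composition, so every layer has odd degree. Maps at uniform distance less than $2$ are homotopic, and a map of nonzero degree is onto. □

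For a continuous map $G$ of $\mathbb S$ onto itself, let $G^-(x)$ be the lexicographically smallest preimage of $x$. This right inverse is jointly Borel in $(G,x)$.

**Lemma 6.** *Let $G$ be onto and $M$-Lipschitz, and let $G'$ be any Borel right inverse of $G$. Then $G_*\sigma\ge M^{-d}\sigma$ and $G'_*\sigma\le M^d\sigma$.*

*Proof.* Since $\sigma$ is a multiple of $d$-dimensional Hausdorff measure, $\sigma(G(A))\le M^d\sigma(A)$. Combine this with $A=G(G^{-1}(A))$ and $(G')^{-1}(A)\subset G(A)$. □

**Lemma 7.** *Take $b$ independent events, each of probability $q'$. If at most $B$ of them occur with probability at least $p$, then $q'\le2(B+\log(1/p))/b$.*

*Proof.* The number $X$ of events that occur satisfies $pe^{-B}\le\mathbb Ee^{-X}\le e^{-q'b/2}$. □

Write $\Gamma=\max_{0\le i\le j\le n}\mathrm{Lip}(F_{i,j})$.

**Lemma 8.** *Let $\mathcal A$ be a Borel set of $K$-Lipschitz maps. Let $\mathcal E$ be an event determined by $f_1,\dots,f_n$, of probability at least $1-q\ge1/2$, on which these layers lie in $\mathcal A$ and $\Gamma\le K$. Condition the layer law on $\mathcal A$. Then:*

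1. *$\mathcal E$ still has probability at least $1-q$;*
2. *$\mathbb E\Gamma^t\le2K^t$ for every $t>0$ with $qK^{2t}\le1/2$;*
3. *a residual form with scale $\tau$, in coordinates with $\sup\|\Psi\|\le1$, gives one with scale $\sqrt{\tau^2+4/n}$ for the original law.*

*Proof.* Let $\pi=\mathbb P(f\in\mathcal A)$. Conditioning divides the probability of $\mathcal E$ by $\pi^n$, which proves the first claim. Also $\pi^n\ge1/2$, so $1-\pi\le1/n$. Taking $U_f=I$ outside $\mathcal A$ proves the third claim.

For the second, extend the layers to an infinite i.i.d. sequence. Put $T_0=0$, and let $T_{s+1}$ be the least $j>T_s$ such that $\mathrm{Lip}(F_{i,j})>K$ for some $i\in[T_s,j)$. These are stopping times, so $\mathbb P(T_s\le n)\le q^s$. On $\{T_s\le n<T_{s+1}\}$, each sub-network of the first $n$ layers is a composition of at most $2s+1$ maps that are $K$-Lipschitz. Hence $\mathbb E\Gamma^t\le\sum_{s\ge0}q^sK^{(2s+1)t}\le2K^t$. □

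In particular, Assumption 1 implies $\mathbb E\Gamma^t\le2K^t$ for $t\le2d$.

## B Construction of the Coordinates

### B.1 Proof of Lemma 1

All layers are onto by Lemma 5. List the failing blocks in increasing order. The $s$-th one contains a sub-network $F_{i_s,j_s}$ that maps two points at some distance $\delta_s\ge r$ to points at distance less than $\delta_s/(2K)$. Choose preimages $x_s,y_s$ of these two points under $F_{i_s}$.

For $s<t$ we have $j_s\le i_t$. So (S1) gives

$$\|F_{i_t}(x_s)-F_{i_t}(y_s)\|<\delta_s/2,\qquad\text{while}\qquad\|F_{i_t}(x_t)-F_{i_t}(y_t)\|=\delta_t.$$

Suppose that $\|x_s-x_t\|$, $\|y_s-y_t\|$ and $|\delta_s-\delta_t|$ were all at most $r/(6K)$. Then $\delta_s-r/6\le\delta_t<\delta_s/2+r/3$, which contradicts $\delta_s\ge r$. The triples $(x_s,y_s,\delta_s)$ are therefore $r/(6K)$-separated in the compact set $\mathbb S\times\mathbb S\times[0,2]$. Their number is bounded in terms of $m$, $K$ and $r$. □

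### B.2 Proof of Lemma 3

Let $X_n\sim\sigma$ be independent of the layers, and run backwards by $X_{j-1}=f_j^-(X_j)$. Let $\nu_k$ be the law of $X_{n-k}$, so that $\nu_k=\mathbb E[f^-_*\nu_{k-1}]$.

The map $f_1^-\circ\cdots\circ f_k^-$ is a right inverse of $F_k$. By Lemma 6, $\nu_k$ has a density $w_k\le\mathbb E\Gamma^d\le2K^d$. Likewise $f^-_*\nu_{k-1}$ has a density $w_{k,f}\le2K^{2d}$.

Given all the layers, $X_0$ has density at most $\Gamma^d$. Hence the mutual information satisfies

$$I(f_1,\dots,f_n;X_0)\le\mathbb E\log\Gamma^d\le\log(2K^d).$$

Given $f_1,\dots,f_{j-1}$, the points $X_0$ and $X_{j-1}$ determine each other. Also, $(f_j,X_{j-1})$ is independent of $f_1,\dots,f_{j-1}$. The chain rule therefore gives

$$I(f_1,\dots,f_n;X_0)=\sum_{j=1}^nI(f_j;X_{j-1})=\sum_{k=1}^n\mathbb E\,\mathrm{KL}(f^-_*\nu_{k-1}\,\|\,\nu_k).$$

For probability densities $u,v\le M$ we have $\|u-v\|_\sigma^2\le4M\|\sqrt u-\sqrt v\|_\sigma^2\le4M\,\mathrm{KL}(u\|v)$. It follows that $\sum_{k=1}^n\mathbb E\|w_{k,f}-w_k\|_\sigma^2\le C$.

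Put $\nu=\frac1n\sum_{k=0}^{n-1}\nu_k$ and $\nu_f=f^-_*\nu$. Then $f_*\nu_f=\nu$, and

$$w_f-w=\frac1n\sum_{k=1}^n(w_{k,f}-w_k)+\frac{w_n-w_0}n.$$

Convexity gives $\mathbb E\|w_f-w\|_\sigma^2\le C/n$.

Finally, suppose the block is good and $\|z-F_k(x)\|<r/K$. Then every preimage of $z$ under $F_k$ lies within distance $r$ of $x$. So each $\nu_k$ gives the ball of radius $r$ about $x$ at least half the $\sigma$-measure of a ball of radius $r/K$. □

### B.3 Proof of Lemma 4

**Choice of the projection.** Since $\mathbb E\Gamma^2\le2K^2$, the map $\Phi$ is $2K$-Lipschitz. Since the block is good with probability at least $1/2$,

$$\|\Phi(x)-\Phi(y)\|\ge\|x-y\|/(2K)\quad\text{whenever }\|x-y\|\ge r.\tag{6}$$

Write $a\otimes b$ for the operator $v\mapsto\langle b,v\rangle a$. The operator $\rho=\int\Phi\otimes\Phi\,d\nu$ is positive and has trace one. Put $\lambda_*=c_0K^2r^2$. At most $2/\lambda_*$ eigenvalues of $\rho$ are at least $\lambda_*/2$. Hence $[\lambda_*/2,\lambda_*]$ contains an interval $(\lambda_-,\lambda_+)$ with no eigenvalue, of length $\gamma\ge\lambda_*^2/(4+2\lambda_*)$.

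Let $\Pi$ project onto the eigenvectors with eigenvalue at least $\lambda_+$. Its rank is $N\le2/\lambda_*$. We identify its range with $\mathbb R^N$ and put $\Psi=\Pi\Phi$.

Let $u$ be a unit vector orthogonal to this range, and fix $x$. On the ball of radius $r$ about $x$ we have $\langle u,\Phi\rangle\ge\langle u,\Phi(x)\rangle-2Kr$. Thus

$$\lambda_*\ge\langle u,\rho u\rangle\ge c_0\big(\langle u,\Phi(x)\rangle-2Kr\big)_+^2.$$

So $\|\Phi(x)-\Psi(x)\|\le3Kr$ for all $x$. Together with (6), this proves the distance bounds. For $\|x-y\|<r$, the claimed lower bound is negative and holds trivially.

**A layer acts almost linearly.** Fix $f$, and put

$$Y=\Psi\circ f,\qquad\epsilon_f=\|\kappa^f-\kappa\|_{\sigma\otimes\sigma}+\|w_f-w\|_\sigma.$$

Lemmas 2 and 3 give $\mathbb E\epsilon_f^2\le C/n$. Let $\Lambda$ be the restriction of $\rho$ to $\mathbb R^N$, so that $\|\Lambda^{-1}\|\le C$. For every $x$,

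$$\Lambda\Psi(x)=\Pi\rho\,\Phi(x)=\int\kappa(x,y)\Psi(y)\,d\nu(y).$$

Apply this at $f(x)$ and use $\nu=f_*\nu_f$. We obtain

$$\Lambda Y(x)=\int\kappa^f(x,y)Y(y)\,d\nu_f(y)=M\Phi(x)+e(x),\qquad M=\int Y\otimes\Phi\,d\nu.\tag{7}$$

Here $e$ is the error from replacing $\kappa^f$ by $\kappa$ and $\nu_f$ by $\nu$. Since $|\kappa|\le1$, $\|Y\|\le1$ and $w\le2K^d$, we have $\|e\|_\sigma\le C\epsilon_f$. Also $\|M\|\le1$.

Tensor (7) with $\Phi(x)$ and integrate against $\nu$. This gives

$$\Lambda M=M\rho+E,\qquad\|E\|\le C\epsilon_f.\tag{8}$$

Put $M'=M(I-\Pi)$. Multiplying (8) on the right by $I-\Pi$ gives $\lambda_+\|M'\|\le\lambda_-\|M'\|+\|E\|$. Hence $\|M'\|\le\|E\|/\gamma$.

Let $A$ be the restriction of $\Lambda^{-1}M$ to $\mathbb R^N$. Then $\|A\|\le C$, and (7) and (8) give

$$\|Y-A\Psi\|_\sigma\le C\epsilon_f,\qquad\|\Lambda A-A\Lambda\|\le C\epsilon_f.\tag{9}$$

**The linear map is almost orthogonal.** We have

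$$\Lambda=\int Y\otimes Y\,d\nu_f,\qquad A\Lambda A^T=\int A\Psi\otimes A\Psi\,d\nu.$$

The first bound in (9) and the bound on $w_f-w$ imply $\|A\Lambda A^T-\Lambda\|\le C\epsilon_f$. The second bound in (9) then gives $\|\Lambda(AA^T-I)\|\le C\epsilon_f$.

Let $U_f$ be a measurably chosen orthogonal polar factor of $A$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\|A-U_f\|\le\|AA^T-I\|\le C\epsilon_f$. Therefore

$$\mathbb E\|\Psi\circ f-U_f\Psi\|_\sigma^2\le C\,\mathbb E\epsilon_f^2\le C/n.\qquad\square$$

## C Proof of Theorem 2

All constants $C$ in this appendix are absolute.

### C.1 Exact Identities

For orthonormal tangent vectors $v,v'$ at $x$, put

$$\chi=\mathbb E\|Df(x)v\|^2,\qquad\alpha=\mathbb E\|Df(x)v\|^4,\qquad\beta=\mathbb E\|Df(x)v\wedge Df(x)v'\|^2.$$

By isotropy these do not depend on $x,v,v'$. Conditioning on one layer at a time shows that the same quantities for $J$ are $\chi^L$, $\alpha^L$ and $\beta^L$.

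Let $t$ and $s$ be the mean and variance of the $d$ eigenvalues of $G=Df(x)^TDf(x)$. Let $T$ and $S$ be those of $J^TJ$. Averaging over $v,v'$ gives

$$\chi=\mathbb Et,\qquad\alpha=\mathbb Et^2+\frac{2\,\mathbb Es}{d+2},\qquad\beta=\mathbb Et^2-\frac{\mathbb Es}{d-1}.\tag{10}$$

The same identities hold for $\chi^L,\alpha^L,\beta^L$ with $T,S$ in place of $t,s$. All these moments are finite under the hypothesis of either part of the theorem. With $c_d=\frac2{d+2}+\frac1{d-1}$, we obtain

$$\alpha-\beta=c_d\,\mathbb Es,\qquad\alpha^L-\beta^L=c_d\,\mathbb ES,\qquad\alpha-2\chi+1=\mathbb E(t-1)^2+\frac{2\,\mathbb Es}{d+2}.\tag{11}$$

Next let $a_k$ be the expected squared $L^2(\sigma)$ norm of the degree-$k$ spherical harmonic component of $f$. Let $P_k$ be the Gegenbauer polynomial of $\mathbb S$ with $P_k(1)=1$, and put $\lambda_k=P_k'(1)=k(k+d-1)/d$. The addition formula and the eigenvalues of the Laplacian (Dai and Xu, 2013, Chapter 1), together with isotropy, give

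$$\sum_ka_k=1,\qquad\mathbb E\langle f(x),f(y)\rangle=\sum_ka_kP_k(\langle x,y\rangle),\qquad\chi=a_1+\omega,\tag{12}$$

where $\omega=\sum_{k\ge2}\lambda_ka_k$.

**Lemma 9.** *For $k\ge2$ and $u\in[0,2]$, we have $1-P_k(1-u)\le\lambda_k(u-u^2/12)$.*

*Proof.* Write $u=1-\cos2\theta=2\sin^2\theta$ with $\theta\in[0,\pi/2]$. The ratio $\sin j\theta/\sin\theta$ is a sum of $j$ unit complex numbers, with consecutive angles differing by $2\theta$. For $j\ge2$, pairing consecutive terms gives

$$\Big|\frac{\sin j\theta}{\sin\theta}\Big|\le j-2\lfloor j/2\rfloor(1-\cos\theta)\le j\Big(1-\frac{\sin^2\theta}3\Big).$$

Hence $1-\cos2j\theta\le j^2(u-u^2/6)$.

The kernel $P_k(\langle x,y\rangle)$ is positive definite on a great circle. So $P_k(\cos2\theta)=\sum_{j=0}^kb_j\cos2j\theta$, with $b_j\ge0$, $\sum b_j=1$ and $\sum j^2b_j=\lambda_k$. Therefore

$$1-P_k(1-u)\le\lambda_ku-(\lambda_k-b_1)u^2/6.$$

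Finally, $\lambda_k\ge2$ gives $\lambda_k-b_1\ge\lambda_k/2$. □

### C.2 Stability Implies a Small Branch

**The nonlinear part is small.** Take $x,y$ from Definition 3 and put $u_l=\frac12\|F_l(x)-F_l(y)\|^2\in[0,2]$. By (12) and Lemma 9,

$$\mathbb Eu_l\le\chi\,\mathbb Eu_{l-1}-\frac\omega{12}\,\mathbb Eu_{l-1}^2.\tag{13}$$

Stability in mean gives $\chi^{2L}\le\alpha^L\le\mathbb E(T^2+S)\le K^4$ and $2\chi^L\ge\mathbb Eu_L\ge1/(2K^2)$. Bernoulli's inequality and $1-\chi\le-\log\chi$ then give

$$\chi-1\le\frac{K^2-1}L,\qquad1-\chi\le\frac{4K^2}L,\qquad\alpha-1\le\frac{K^4}L.\tag{14}$$

Also $\mathbb Eu_l\ge\chi^{l-L}\,\mathbb Eu_L\ge1/(2K^4)$ for each $l$. Summing (13) over $l$ yields

$$\frac{\omega L}{48K^8}\le2+2L(\chi-1)_+\le2K^2.$$

Thus $\omega\le96K^{10}/L$, and $1-a_1=1-\chi+\omega\le100K^{10}/L$.

**The Jacobian is almost isometric.** By (11) and (14),

$$\mathbb E(t-1)^2+\frac{2\,\mathbb Es}{d+2}\le\frac{9K^4}L.$$

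If $d-1\le32K^8$, this gives $\mathbb Es\le CK^{12}/L$.

Suppose instead that $d-1>32K^8$. We have $\mathbb ET^2\ge\chi^{2L}\ge1/(16K^4)$ and $\mathbb ES\le K^4$, so $\beta^L\ge1/(32K^4)$ by (10). Then (11) gives

$$\frac{Lc_d\,\mathbb Es}\beta\le\Big(\frac\alpha\beta\Big)^L-1=\frac{c_d\,\mathbb ES}{\beta^L}\le32c_dK^8.$$

Since $\beta\le\alpha\le K^4$, we again have $\mathbb Es\le CK^{12}/L$. In both cases,

$$\frac1d\,\mathbb E\|G-I\|_F^2=\mathbb E(t-1)^2+\mathbb Es\le CK^{12}/L.\tag{15}$$

**The linear part is almost orthogonal.** Decompose $f(x)=b+Ax+f_{\ge2}(x)$ by harmonic degree, and put $Q=A^TA-I$. Let $\varphi(z)=z^2$ for $|z|\le1$ and $\varphi(z)=2|z|-1$ otherwise. This function is even and convex. For $z\ge0$ and $k\ge1$ it satisfies

$$(z-1)^2\le\varphi(z^2-1)\le9(z-1)^2,\qquad\varphi(kz)\le k^2\varphi(z).$$

The Frobenius distance from $A|_{x^\perp}$ to the set of linear isometries is at most $\|G-I\|_F+\|Df_{\ge2}(x)\|_F$. With $\Pi_x=I-xx^T$, it follows that

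$$\mathrm{tr}\,\varphi(\Pi_xQ\Pi_x)\le18\big(\|G-I\|_F^2+\|Df_{\ge2}(x)\|_F^2\big).\tag{16}$$

The average of these compressions is

$$\bar Q=\int\Pi_xQ\Pi_x\,d\sigma=aQ+\frac{\mathrm{tr}\,Q}{m(m+2)}I,\qquad a=1-\frac2m+\frac2{m(m+2)}\ge\frac13.$$

Since $\mathrm{tr}\,\bar Q=\frac dm\mathrm{tr}\,Q$, corresponding eigenvalues satisfy $|q_i|\le3\big(|\bar q_i|+|\mathrm{tr}\,\bar Q|/m\big)$. The properties of $\varphi$ then give

$$\min_{U\in O(m)}\|A-U\|_F^2\le\mathrm{tr}\,\varphi(Q)\le72\,\mathrm{tr}\,\varphi(\bar Q).$$

The function $\mathrm{tr}\,\varphi$ is convex on symmetric matrices. Jensen's inequality, (15), (16) and the identity $\frac1d\mathbb E\int\|Df_{\ge2}\|_F^2\,d\sigma=\omega$ give

$$\frac1m\,\mathbb E\min_U\|A-U\|_F^2\le CK^{12}/L.$$

Finally, harmonic components are orthogonal both in $L^2(\sigma)$ and in the Dirichlet inner product. Hence

$$\tau_*^2=(1-a_1)+\omega+\frac2m\,\mathbb E\min_U\|A-U\|_F^2+\frac1d\,\mathbb E\|G-I\|_F^2\le CK^{12}/L.\qquad\square$$

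### C.3 A Small Branch Implies Stability

Let $U$ attain the minimum in (3), and let $\epsilon_0,\epsilon_1,\epsilon_2$ be the expectations of its three terms. Put $e(x)=U^Tf(x)-x$.

Since $\|f(x)\|=1$, we have $2\langle x,e\rangle=-\|e\|^2$. Integration by parts on $\mathbb S$ gives $\frac1d\int\langle Dx,De\rangle\,d\sigma=\int\langle x,e\rangle\,d\sigma$. Therefore $\chi=1-\epsilon_0+\epsilon_1$.

By (11), $\alpha\le2\chi-1+\epsilon_2\le1+2\tau_*^2$. Since $0\le\beta\le\alpha$, (11) also gives $\mathbb ES\le L\max\{1,\alpha\}^L\,\mathbb Es$. Using $\mathbb ET^2\le\alpha^L$ and $\mathbb Es\le\tau_*^2$, we get

$$\frac1d\,\mathbb E\,\mathrm{tr}\big[(J^TJ)^2\big]=\mathbb ET^2+\mathbb ES\le e^{2\tau_*^2L}(1+\tau_*^2L)\le e^{3\tau_*^2L}.$$

The number $1-a_1$ is the expected squared distance from $f$ to the linear maps, so $a_1\ge1-\tau_*^2$. By (12) and $P_k\le1$,

$$\mathbb E\|f(x)-f(y)\|^2\ge a_1\|x-y\|^2.$$

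Iterating from an antipodal pair gives $\mathbb E\|F_L(x)-F_L(-x)\|^2\ge4(1-\tau_*^2)^L\ge e^{-2\tau_*^2L}$. □

## D Proof of Theorem 3

Put $\xi_l=\|f_l-\tilde f_l\|_{\rm Lip}$, and write $\tilde F_{i,j}$ for the trained sub-networks.

**Lemma 10.** *Let $(\tilde f_l)$ be $K$-stable and $H$-smooth, and let $\zeta\le1$. If $\sum\xi_l\le\zeta/(4HK^2)$ over a block, then $\mathrm{Lip}(F_{i,j}-\tilde F_{i,j})\le\zeta$ for all sub-networks of that block.*

*Proof.* Let $G$ be the smooth extension of $\tilde F_{l,j}$. Then

$$G\circ f_l-G\circ\tilde f_l=\int_0^1DG\big((1-t)\tilde f_l+tf_l\big)(f_l-\tilde f_l)\,dt.$$

This map has Lipschitz constant at most $H\,\mathrm{Lip}(f_l-\tilde f_l)+H(K+1)\sup\|f_l-\tilde f_l\|\le2HK\xi_l$. Now use the telescoping identity

$$F_{i,j}-\tilde F_{i,j}=\sum_{l=i+1}^j\big(\tilde F_{l,j}\circ f_l-\tilde F_{l,j}\circ\tilde f_l\big)\circ F_{i,l-1}.$$

By induction on $j$, each $F_{i,l-1}$ here is $2K$-Lipschitz. So the sum has Lipschitz constant at most $4HK^2\sum\xi_l\le\zeta$. □

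In both parts we take $b$ disjoint blocks of length $n=\lfloor L/b\rfloor$. As in Section 4.3, the case $n=0$ is trivial.

**Part 1.** We use small parameters $t\le1$, $r$, $\zeta\le1/(4K)$ and $q\le\frac12(4K)^{-4d}$. They are fixed below in terms of $m,K,H$. For a unit-speed great circle $c$, write $\Delta_sF=(F(c(s))-F(c(0)))/s$.

On the event in the theorem, all but $B+4HK^2R/\zeta$ of the blocks are $(2K,r)$-good for the trained network and satisfy the hypothesis of Lemma 10. On such a block, the initial layers are $(4K,r)$-good, by Lemmas 5 and 10.

Moreover, the derivative of $\tilde F_{i,j}\circ c$ is $2H$-Lipschitz. So every initial sub-network $F$ of such a block satisfies

$$\|\Delta_sF-\Delta_tF\|\le2Ht+2\zeta\qquad\text{for all }c\text{ and }0<s\le t.\tag{17}$$

Goodness and (17) depend only on the initial layers of the block. By Lemma 7 with $b=\lceil C(1+R)\rceil$, a block has both properties with probability at least $1-q$.

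Apply Lemmas 8 and 4 with $4K$ in place of $K$. They give a residual form with scale $C\sqrt{(1+R)/L}$, in $8K$-Lipschitz coordinates $\Psi=\Pi\Phi$ satisfying

$$\|\Psi(x)-\Psi(y)\|\ge\frac{\|x-y\|}{8K}-24Kr.\tag{18}$$

It remains to remove the additive error. Off the event (17), the left side of (17) is at most $2\Gamma$, and $\mathbb E\Gamma^4\le2(4K)^4$ under the conditioned law. By Cauchy–Schwarz,

$$\|\Delta_s\Psi-\Delta_t\Psi\|\le\|\Delta_s\Phi-\Delta_t\Phi\|\le2Ht+2\zeta+8K(2q)^{1/4}.$$

An arc of length $t\le1$ has chord at least $0.9t$. So (18) gives, for $0<s\le t$,

$$\|\Delta_s\Psi\|\ge\frac{0.9}{8K}-\frac{24Kr}t-2Ht-2\zeta-8K(2q)^{1/4}.$$

Choose $t$, and then $r,\zeta,q$, so that the right side is at least $1/(16K)$. This proves the lower Lipschitz bound for pairs at geodesic distance at most $t$. The same choice gives $24Kr\le t/(20K)$, so (18) proves it for all other pairs.

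**Part 2.** Take $\zeta=1/(4K)$ in Lemma 10. On the event in the theorem, all but $16HK^3R$ of the initial blocks have two properties. Their sub-networks are $2K$-Lipschitz, and they keep antipodal points at distance at least $1/K-2\zeta=1/(2K)$.

Put $q=\frac12(2K)^{-8}$ and

$$b=\big\lceil2(16HK^3R+1)/q\big\rceil\le CK^{11}(1+HR).$$

By Lemma 7, a block has both properties with probability at least $1-q$.

Condition the layers on being $2K$-Lipschitz. This preserves isotropy, because the Lipschitz constant is determined by the function $\langle f(x),f(y)\rangle$ and is unchanged by rotating the input. Lemma 8 gives

$$\mathbb E\Gamma^4\le32K^4,\qquad\mathbb E\|F_n(x)-F_n(-x)\|^2\ge\frac1{8K^2}.$$

So the conditioned network of depth $n$ is $3K$-stable in mean. Theorem 2 and Lemma 8 give a residual form for the original law, in the original coordinates, with squared scale at most $CK^{12}/n\le CK^{23}(1+HR)/L$. □

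## E Tightness of $1/\sqrt L$ and the Proofs of Corollaries 1 and 3

The next lemma shows that no change of coordinates can hide the Gaussian branch in (5).

**Lemma 11.** *Suppose the law (5) has residual form with scale $\tau'$, in coordinates satisfying*

$$\frac{\|x-y\|}K-\frac1{2K}\le\|\Psi(x)-\Psi(y)\|\le K\|x-y\|.$$

*Then $\tau'\ge c(m,K)\min\{\tau,1\}$, where $c(m,K)>0$.*

*Proof.* Put $\delta(x,y)=\|\Psi(x)-\Psi(y)\|$ and $e(x,y)=\mathbb E|\delta(f(x),f(y))-\delta(x,y)|$. By (2), $\iint e\,d\sigma\,d\sigma\le2\tau'$.

Let $\theta_0=1/(4K^2)$, and let $x,y$ make an angle $\theta\in[\theta_0,\pi/2]$. The pair $(x+\tau Wx,\,y+\tau Wy)$ is Gaussian, with mean $(x,y)$ and covariance

$$\frac{\tau^2}m\begin{pmatrix}1&\cos\theta\\ \cos\theta&1\end{pmatrix}\otimes I_m.$$

Move $y$ away from $x$ along their great circle, by an angle $t=c_1\min\{\tau,1\}$, to a point $y'$. For a sufficiently small $c_1=c_1(m,K)\le\theta_0$, the Gaussian law changes by at most $1/2$ in total variation.

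The quantity $\delta(f(x),f(y))$ is a fixed Borel function of this Gaussian pair. Integrating the triangle inequality against the common part of the two laws gives

$$\tfrac12|\delta(x,y')-\delta(x,y)|\le e(x,y)+e(x,y').$$

Let $\bar\delta(\theta)$ and $\bar e(\theta)$ be the averages of $\delta$ and $e$ over pairs at angle $\theta$. Averaging the last inequality and integrating over $\theta\in[\theta_0,\pi/2]$ gives

$$\int_{\pi/2}^{\pi/2+t}\bar\delta-\int_{\theta_0}^{\theta_0+t}\bar\delta\le4\int_{\theta_0}^2\bar e\le C(m,K)\,\tau'.$$

The last step holds because the angle between two uniform points has density bounded below on $[\theta_0,2]$. The left side is at least $t\big((\sqrt2-\frac12)/K-2K\theta_0\big)\ge t/(3K)$. □

**Proof of Corollary 1.** For the first claim, apply Theorem 1 with $\varepsilon=1/(8K)$, and then Lemma 11 with $4K$ in place of $K$.

For optimality, take $\psi(z)=z/\|z\|$ and $\tau^2=1/(16mL)$. The products $M_l=(I+\tau W_l)\cdots(I+\tau W_1)$ form a martingale, and

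$$\mathbb E\|M_L-I\|_F^2=m\big((1+\tau^2)^L-1\big)\le1/8.$$

By Doob's inequality, $\max_l\|M_l-I\|\le1/2$ with probability at least $1/2$. On this event every $M_bM_a^{-1}$ has condition number at most $9$, so every sub-network is $9$-Lipschitz. The network is odd, so (S2) holds. It is therefore $9$-stable with probability at least $1/2$.

By Lemma 11, every residual form of this law in coordinates satisfying (4), with $\varepsilon\le1/(8K)$, has scale at least $c(m,K)/\sqrt L$. □

**Proof of Corollary 3.** Let $\theta^{(k)}$ be the full parameter vector after $k$ steps. The descent condition gives

$$\|\theta^{(T)}-\theta^{(0)}\|^2\le T\sum_{k<T}\eta^2\|\nabla\mathcal L(\theta^{(k)})\|^2\le2\eta T\mathcal L_0.$$

By Cauchy–Schwarz over the layers, $\sum_l\xi_l\le\ell\sqrt{2\eta LT\mathcal L_0}=R$.

For the layers (5), Theorem 3 and Lemma 11 give $1+R\ge c'\tau^2L=c'L^{2c}$, with $c'=c'(m,K,H)>0$. If $\eta\le1/(\ell^2L)$, then $R^2\le2T\mathcal L_0$, and the claim follows. □
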